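# Minimum Bits and Energy for Sparsity Pattern Recovery with Quantized Noisy Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many bits, or how much energy on a Gaussian channel, must be spent to recover the support of a sparse signal exactly from noisy Gaussian projections. The encoder may process the measurements in any way but does not know the measurement matrix. The signal has dimension $N$ and $K=N^{\theta+o(1)}$ nonzero entries, $0<\theta<1$, and the signal-to-noise ratio (SNR) is fixed. Suppose that the nonzero amplitudes have a known bounded distribution, with smallest magnitude $\beta>0$ relative to their root mean square. We show that the sharp threshold, in nats, is
$$B^*=\Big[\,1-\theta+\frac{(1+\sqrt\theta)^2}{\beta^2\,\mathrm{SNR}}\Big]K\ln N .$$
With a budget smaller by any fixed factor, every encoder and decoder fail with probability tending to one, however many measurements are taken. With a budget larger by any fixed factor, recovery is possible from $O(K\ln N)$ measurements, using 1-bit quantizers with a high threshold, counters that wrap around, and a decoder whose running time is linear in the size of the matrix. Efficient decoding therefore costs asymptotically nothing in bits or energy. For Gaussian amplitudes and finite SNR, the required budget has order $K^3\ln N$, and we find the exact limit of the optimal success probability on that scale.

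## I. INTRODUCTION

In support recovery, one seeks the positions of the nonzero entries of a sparse signal. When the signal is acquired by compressed sensing (CS), its random projections are usually quantized and sent to a remote decoder. The resource that is then consumed is the number of bits on the link, or the energy needed to deliver them.

Wimalajeewa and Varshney [1] studied this chain of noisy projection, scalar quantization and additive white Gaussian noise (AWGN) channel. They left two questions open. How should the quantizer be designed? Can a tractable decoder approach the optimal one? We answer both, with cost measured in bits or energy and with the design ranging over all encoders that do not depend on the measurement matrix.

### A. Related work

The number of real valued measurements needed for support recovery was studied in [2], [3]. For direct Gaussian observations of a sparse vector, the sharp threshold is governed by $\sqrt{2\ln N}+\sqrt{2\ln K}$ [4]. For 1-bit measurements, Scarlett and Cevher [5] give information theoretic thresholds in several regimes. Mazumdar and Sangwan [6] show that a linear estimator is order optimal for binary signals. Near optimal Euclidean error rates under quantization are obtained in [7]. These works fix the observation channel and count measurements. In that count, a gap between optimal and efficient decoding is conjectured even without quantization [8].

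The efficiency of CS as a source code was questioned in [9]. Kipnis, Reeves, Eldar and Goldsmith [10] treat encoders that use the matrix to estimate the signal before compressing it. Gaussian and spherical codebooks applied directly to the measurements are analyzed in [11], [12], which give achievable mean squared errors. We know of no earlier sharp converse for exact support recovery that covers all encoders ignorant of the matrix, nor of an efficient scheme that meets one.

Several of our ingredients are borrowed.

- Reporting the index of an unusually large sample is due to Hadar and Shayevitz [13], who used it to estimate Gaussian correlations. See also [14], and [15] for the advantage of asymmetric quantizers.
- Reducing the index modulo an integer is a form of Wyner–Ziv binning [16], and pulse position signaling is the classical way to minimize energy per bit [17].
- Decoding in stages resembles the successive decoder of [18].
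- Our converse separates information about the signal from information about the noise, as in the CEO problem [19]. It also reveals a little side information to regularize the posterior, as in [20], [21].

### B. Our contribution and the summary of main results

We call an encoder *blind* if it does not depend on the realization of the matrix. Scalar, vector and noise shaping quantizers designed without reference to that realization are all blind. Throughout, the matrix is Gaussian, $K=N^{\theta+o(1)}$ with $0<\theta<1$, the SNR is fixed, and the amplitude distribution is known.

1) Theorems 1 and 3 show that $B^*$ is the sharp threshold when the amplitudes are bounded and bounded away from zero.

   a) The first term of $B^*$ is the entropy of the support. Without measurement noise, blind 1-bit sensors are thus asymptotically as efficient as an encoder that sees the support itself.

   b) The second term is the exact price of blindness. An encoder that knew the matrix and had enough measurements could decode first and avoid it.

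   c) On an AWGN channel of noise variance $\sigma_w^2$, the minimum energy is $2\sigma_w^2B^*$. It is approached by noncooperating sensors that emit one pulse each.

2) Theorems 2 and 4 treat Gaussian amplitudes, as in [1], at finite SNR. With a budget of $bK^3\ln N/\mathrm{SNR}$ nats, the optimal success probability tends to $\exp(-2f(0)/\sqrt b)$, where $f$ is the normalized amplitude density. The same type of scheme approaches this limit.

3) Corollary 1 shows that, under the assumptions of 1) and at finite SNR, any design that spends a fixed number of bits per measurement stays a constant factor above $B^*$.

Our results do not minimize the number of measurements. The constant in $O(K\ln N)$ grows as the budget approaches $B^*$, and Corollary 1 shows that at finite SNR it must.

### C. Organization of the rest of the paper and notations

Section II defines the model. Sections III and IV give the sufficient and the necessary conditions. Section V evaluates them in an example, and Section VI concludes. The longer proofs are in the Appendices.

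Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Q$ is the standard Gaussian tail function. Limits are as $N\to\infty$ unless stated otherwise, and "w.h.p." means with probability tending to one. We write $O_P$ and $o_P$ for orders in probability.

## II. OBSERVATION MODEL AND PROBLEM FORMULATION

### A. Observation model

The measurements are
$$\mathbf y=\mathbf\Phi\mathbf s+\sigma\mathbf v,\qquad \mathbf s=\mathbf a/\sqrt K, \tag{1}$$
where the $M\times N$ matrix $\mathbf\Phi$ and the vector $\mathbf v$ have independent $\mathcal N(0,1)$ entries. The support $\mathcal U$ of $\mathbf a$ is uniform over the $K$-subsets of $\{1,\dots,N\}$. The nonzero entries of $\mathbf a$ are independent copies of a variable $A$ with $\mathbb EA^2=1$. The signal, matrix and noise are independent, and $\mathrm{SNR}=1/\sigma^2$. We consider two amplitude models.

- **(A1)** $|A|\le\beta'$, and the essential infimum $\beta$ of $|A|$ is positive.
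- **(A2)** $A$ is Gaussian with positive variance and density $f$.

After rescaling, (A2) is the signal model of [1] with equal means. Its zero variance case falls under (A1) with $\beta=1$.

### B. Encoders, budget and error metric

A blind encoder is any function of $\mathbf y$ and of randomness independent of $(\mathbf\Phi,\mathbf s,\mathbf v)$, which may be shared with the decoder. It has *budget* $B$ if it uses one of the following links.

- *Digital link:* the decoder receives a message $\mathbf r$ from a set of at most $e^B$ values.
- *AWGN link:* the decoder receives $\mathbf r=\mathbf c(\mathbf y)+\mathbf w$, of any finite length, where $\mathbf w\sim\mathcal N(\mathbf 0,\sigma_w^2\mathbf I)$ and $\|\mathbf c(\mathbf y)\|^2\le2\sigma_w^2B$.

All results hold for both links. The decoder forms $\hat{\mathcal U}$ from $(\mathbf r,\mathbf\Phi)$, and $P_{err}=\Pr(\hat{\mathcal U}\ne\mathcal U)$. We write
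$$H=\ln\binom NK=(1-\theta+o(1))K\ln N,\qquad B^*=\Big[1-\theta+\frac{\sigma^2(1+\sqrt\theta)^2}{\beta^2}\Big]K\ln N. \tag{2}$$

## III. SUFFICIENT CONDITIONS FOR SUPPORT RECOVERY WITH 1-BIT QUANTIZED CS

### A. The encoder and one decoding stage

Assume $\sigma>0$ and put $T=1+\sigma^2$. The scheme consists of a fixed number of stages, which use disjoint sets of measurements. A stage has a strength $\lambda$, a residual level $\tau\in[0,1]$, a margin $\eta\in(0,1)$ and a threshold $t$. Set
$$\rho^2=\frac{1-\tau}{T},\quad m=\big\lceil e^{(1+\eta)t^2/2}\big\rceil,\quad W=\min\big\{m,\lceil m^{1-\rho^2+\eta}\rceil\big\},\quad n=\Big\lceil\frac{\lambda KT}{t^2}\Big\rceil .$$
The stage has $n$ sensors with $m$ measurements each.

*Sensor.* Each measurement is quantized to the bit $1\{y_i\ge t\sqrt T\}$. Let $I$ be the index of the first 1, with $I=m$ if there is none. The sensor sends $I\bmod W$. On the AWGN link it does so by a pulse of energy $2\sigma_w^2(1+\eta)\ln W$ in one of $W$ slots, and the decoder reads the slot with the largest output. There is no feedback.

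*Decoder.* The earlier stages supply a preliminary estimate $\hat{\mathbf a}$. Put $\mathbf e=\hat{\mathbf a}/\|\hat{\mathbf a}\|$ if $\rho^2>\eta$ and $\hat{\mathbf a}\neq\mathbf 0$, and $\mathbf e=\mathbf 0$ otherwise. When $\rho^2\le\eta$ we have $W=m$, so no estimate is needed. Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_m$ be a sensor's rows of $\mathbf\Phi$. The decoder picks the index $\hat I$ in the received residue class that maximizes $\boldsymbol\phi_i\cdot\mathbf e$. The output of the stage is
$$\tilde{\mathbf a}=\frac{\sqrt{KT}}{nt}\sum_{\text{sensors}}\boldsymbol\phi_{\hat I}. \tag{3}$$

*Lemma 1:* Fix $\sigma>0$, $\eta$ and $\tau$. There are a constant $C_0$, depending only on $\sigma$, and a function $\epsilon(t)$ tending to $0$ as $t\to\infty$, such that the following holds for each sufficiently large fixed $t$, provided $\lambda K\to\infty$.

1) The stage uses $O(\lambda K)$ measurements and, for large $N$, a budget of at most
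$$\tfrac12\lambda K(\sigma^2+\tau+C_0\eta). \tag{4}$$

2) Its output has the form
$$\tilde{\mathbf a}=(1+\alpha)\mathbf a+\alpha'\sqrt K\,\mathbf e+\mathbf G/\sqrt\lambda. \tag{5}$$
Given $\mathbf a$ and the earlier stages, $\mathbf G$ is centered Gaussian with covariance at most $\mathbf I$.

3) Suppose that $\|\mathbf a\|^2/K\to1$, and that either $\rho^2\le\eta$ or $\|\hat{\mathbf a}-\mathbf a\|^2\le\tau\|\mathbf a\|^2$. Then $|\alpha|+|\alpha'|\le\epsilon(t)$ w.h.p.

*Proof:* See Appendix A. ∎

A stage therefore emulates a direct Gaussian observation of the signal. Its cost is proportional to the noise power plus the signal power not yet decoded.

### B. Amplitudes bounded away from zero

*Theorem 1:* Assume (A1) and $\sigma\ge0$. For every $\varepsilon>0$ there is a scheme of the above form with budget at most $(1+\varepsilon)B^*$ and $P_{err}\to0$. It uses $M=O(K\ln N)$ measurements and $O(MN)$ arithmetic operations, with constants depending on $\varepsilon$, $\theta$, $\sigma$ and the law of $A$. When $\sigma=0$, the sensors add a small independent Gaussian dither before quantizing.

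*Proof:* See Appendix B. ∎

The mechanism is as follows. An entry of amplitude $A$ is found once the accumulated strength reaches $2\ln(N/K)/A^2$. Until then it contributes $A^2/K$ to the residual level in (4). Its total charge is thus $\ln(N/K)$ whatever its amplitude, and these charges add up to the entropy of the support.

### C. Gaussian amplitudes

*Theorem 2:* Assume (A2) and $\sigma>0$, and let $B=b\sigma^2K^3\ln N$ with $b>0$ fixed. For every $\varepsilon>0$ there is a two-stage scheme with budget $B$, $M=O(K^3\ln N)$ measurements and $O(MN)$ operations, for which
$$\liminf\,(1-P_{err})\ge e^{-2f(0)/\sqrt b}-\varepsilon .$$

*Proof:* See Appendix C. ∎

## IV. NECESSARY CONDITIONS FOR SUPPORT RECOVERY WITH ANY BLIND ENCODER

In this section $M$ is arbitrary, and the encoder may process all measurements jointly. The signal can be generated by drawing a list of $K$ amplitudes and placing them by a uniformly random injection into $\{1,\dots,N\}$. We first fix the list.

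*Proposition 1:* Let $\sigma>0$ and $\varepsilon\in(0,1)$. Let the list be deterministic, with sum of squares $(1+o(1))K$. Let $J$ index a nonempty set of its entries having the same sign. Denote their largest magnitude by $c\sqrt K$, and assume $c=O(K^{-1/2})$. If
$$B\le(1-\varepsilon)\Big[H+\frac{\sigma^2\big(\sqrt{\ln N}+\sqrt{\ln|J|}\big)^2}{c^2}\Big], \tag{6}$$
then $P_{err}\to1$ for every sequence of blind encoders and decoders.

### A. The score of an encoder

Fixing the encoder's randomness, we may take it to be deterministic. Put $\Lambda=\sqrt{\ln N}$. The three lemmas below use the assumptions on the list together with $B=O(\Lambda^2/c^2)$. Note that $c\Lambda^2\to0$.

Let $\nu$ be the uniform law on messages for the digital link, and the law of $\mathbf w$ for the AWGN link. Let $p(\mathbf r|\mathbf y)$ be the density of $\mathbf r$ given $\mathbf y$ with respect to $\nu$. For each $\mathbf r$ it is bounded in $\mathbf y$. On both links,
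$$I(\mathbf y;\mathbf r)\le B,\qquad \ln p(\mathbf r|\mathbf y)\le B+O_P(\sqrt B). \tag{7}$$
For the digital link this follows from $p\le e^B$. For the AWGN link it follows from $\ln p=\|\mathbf c\|^2/(2\sigma_w^2)+\mathbf c\cdot\mathbf w/\sigma_w^2$.

Whatever the placement, $\mathbf y\sim\mathcal N(\mathbf 0,(\|\mathbf s\|^2+\sigma^2)\mathbf I)$. For $0<u\le\|\mathbf s\|^2+\sigma^2$, write $\mathbf y$ as the sum of a Gaussian vector $\mathbf z_u$ and an independent $\mathcal N(\mathbf 0,u\mathbf I)$ vector. With $\boldsymbol\xi$ standard Gaussian, and suppressing $\mathbf r$ in the notation, define
$$\ell_u(\mathbf x)=\mathbb E_{\boldsymbol\xi}\,p(\mathbf r|\mathbf x+\sqrt u\,\boldsymbol\xi),\qquad \mathbf g_u=\nabla\ln\ell_u(\mathbf z_u)=\frac{\mathbb E[\mathbf y-\mathbf z_u\mid\mathbf r,\mathbf z_u]}{u},\qquad F(u)=\mathbb E\|\mathbf g_u\|^2 .$$

Fix a small $\eta>0$. For a number $w\in[(1-\eta)\sigma^2,\sigma^2]$ to be chosen, split $\sigma\mathbf v=\mathbf v_0+\mathbf v_1$ into independent Gaussian parts of variances $\sigma^2-w$ and $w$. Put
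$$\mathbf z=\mathbf\Phi\mathbf s+\mathbf v_0,\qquad \ell=\ell_w,\qquad \mathbf g=\nabla\ln\ell(\mathbf z).$$
Let $c_j$ be the value of $\mathbf s$ at the position of the $j$th amplitude, and $\boldsymbol\psi_j$ the corresponding column of $\mathbf\Phi$. Replacing $(\mathbf\Phi,\mathbf s)$ by $(-\mathbf\Phi,-\mathbf s)$ if necessary, assume $c_j>0$ for $j\in J$. Removing that column gives
$$\mathbf z^j=\mathbf z-c_j\boldsymbol\psi_j,\qquad \mathbf g^j=\nabla\ln\ell_{w+c_j^2}(\mathbf z^j).$$

*Lemma 2:* The number $w$ can be chosen so that, uniformly over $j\in J$,
$$\mathbb E\|\mathbf g\|^2=O(\Lambda^2/c^2),\qquad \mathbb E\|\mathbf g-\mathbf g^j\|^2=O(\Lambda^2), \tag{8}$$
and the expected total variation distance between the law of $\boldsymbol\psi_j$ given $(\mathbf r,\mathbf z^j)$ and $\mathcal N(c_j\mathbf g^j,\mathbf I)$ is $O(c\Lambda)$.

*Proof:* Given $(\mathbf r,\mathbf z_u)$, the vector $\mathbf y-\mathbf z_u$ has mean $u\mathbf g_u$. Its relative entropy from $\mathcal N(\mathbf 0,u\mathbf I)$ is therefore at least $u\|\mathbf g_u\|^2/2$. Averaging gives
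$$uF(u)/2\le I(\mathbf y;\mathbf r|\mathbf z_u)\le B,$$
which proves the first bound in (8).

For $u'>u$, the function $\ell_{u'}$ is the convolution of $\ell_u$ with $\mathcal N(\mathbf 0,(u'-u)\mathbf I)$. Differentiating the convolution shows that $\mathbf g_{u'}=\mathbb E[\mathbf g_u|\mathbf r,\mathbf z_{u'}]$ for nested decompositions. Hence $F$ is nonincreasing, and
$$\mathbb E\|\mathbf g-\mathbf g^j\|^2=F(w)-F(w+c_j^2)\le F(w)-F(w+c^2).$$
The permitted interval contains at least $\eta\sigma^2/c^2$ values of $w$ spaced by $c^2$. The corresponding right-hand sides telescope to a sum that is $O(\Lambda^2/c^2)$. One of them is thus $O(\Lambda^2)$, and we choose that $w$.

The Gaussian logarithmic Sobolev inequality [22] states that if $P$ has a smooth positive density $q$ with respect to $\mathcal N(\boldsymbol\mu,\mathbf I)$, then $D(P\|\mathcal N(\boldsymbol\mu,\mathbf I))\le\frac12\mathbb E_P\|\nabla\ln q\|^2$. The conditional law of $\boldsymbol\psi_j$ has density proportional to $\ell(\mathbf z^j+c_j\boldsymbol\psi)$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. Taking $\boldsymbol\mu=c_j\mathbf g^j$ gives $\nabla\ln q=c_j(\mathbf g-\mathbf g^j)$. The expected relative entropy is therefore $O(c^2\Lambda^2)$, and Pinsker's inequality completes the proof. ∎

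None of these estimates involves $M$. The next two lemmas show that successful decoding requires a large score, and that the score must be paid for in addition to the entropy of the support.

*Lemma 3:* We have
$$\Pr\Big(\hat{\mathcal U}=\mathcal U,\ \ c\|\mathbf g\|\le\sqrt{2\ln N}+\sqrt{2\ln|J|}-3\eta\Lambda\Big)\to0 .$$

*Proof:* See Appendix D. ∎

*Lemma 4:* W.h.p., either $\hat{\mathcal U}\ne\mathcal U$ or
$$B\ge H+\tfrac12w\|\mathbf g\|^2-o(\Lambda^2/c^2).$$

*Proof:* See Appendix E. ∎

*Proof of Proposition 1:* We may assume equality in (6), so that $B$ is of order $\Lambda^2/c^2$. If the success probability does not tend to zero, Lemmas 3 and 4 give, along a subsequence,
$$B\ge H+\frac{(1-\eta)\sigma^2}{2c^2}\Big(\sqrt{2\ln N}+\sqrt{2\ln|J|}-3\eta\Lambda\Big)^2-o(B).$$
For small $\eta$ this contradicts (6). ∎

### B. The converse theorems

Proposition 1 holds along every admissible sequence of lists, so it can be applied conditionally on a random list.

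*Theorem 3:* Assume (A1) and $\sigma\ge0$. If $B\le(1-\varepsilon)B^*$ for a fixed $\varepsilon>0$, then $P_{err}\to1$ for all blind encoders, all decoders and all $M$.

*Proof:* Let $\sigma>0$. For any $\eta>0$, w.h.p. a fixed positive fraction of the amplitudes have a common sign and magnitude at most $\beta+\eta$. Take these as $J$. Then $\ln|J|=(\theta+o(1))\ln N$ and $c^2\le(\beta+\eta)^2/K$, and Proposition 1 applies for small $\eta$.

For $\sigma=0$, combine (7) with inequality (12) of Appendix E, in which $\ell(\mathbf z)$ is now $p(\mathbf r|\mathbf y)$. ∎

*Theorem 4:* Assume (A2) and $\sigma>0$, and let $B=b\sigma^2K^3\ln N$ with $b>0$ fixed. For all blind encoders, all decoders and all $M$,
$$\limsup\,(1-P_{err})\le e^{-2f(0)/\sqrt b}.$$

*Proof:* Let $A_{\min}$ be the smallest magnitude in the list, and let $J$ consist of that entry alone. If $A_{\min}\le(1-\eta)/(K\sqrt b)$, then $B\le(1-\eta)^2\sigma^2\ln N/c^2$, and Proposition 1 applies. Moreover,
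$$\Pr(A_{\min}>x/K)=\big(1-(2f(0)x+o(1))/K\big)^K\to e^{-2f(0)x}. \tag{9}$$
Let $\eta\to0$. ∎

### C. The effect of a limited number of measurements

*Corollary 1:* Assume (A1) and $\sigma>0$, and put $\kappa_0=2\sigma^2(1+\sqrt\theta)^2/\beta^2$. Suppose that $P_{err}\to0$ with $M/(K\ln N)\to\kappa\in(0,\infty)$ and $B/(K\ln N)\to b<\infty$. Then $\kappa>\kappa_0$ and
$$b\ge1-\theta+\frac\kappa2\ln\frac{\kappa}{\kappa-\kappa_0}. \tag{10}$$

*Proof:* Fix typical lists, and values of the encoder's randomness, for which the conditional error probability tends to zero. Choose $J$ as in Theorem 3. By Lemma 3, $\liminf wF(w)/(K\ln N)$ is at least a number that tends to $\kappa_0$ as $\eta\to0$.

The mean squared error in estimating $\mathbf v_1$ from $(\mathbf r,\mathbf z)$ is $Mw-w^2F(w)$. The Gaussian maximum entropy bound gives
$$I(\mathbf y;\mathbf r|\mathbf z)\ge-\tfrac M2\ln\big(1-wF(w)/M\big).$$
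Data processing and Fano's inequality give $I(\mathbf z;\mathbf r)\ge I(\mathcal U;\mathbf r|\mathbf\Phi)\ge(1-o(1))H$. The two left-hand sides sum to $I(\mathbf y;\mathbf r)\le B$. Let $\eta\to0$. ∎

The last term in (10) exceeds $\kappa_0/2$, and tends to it only as $\kappa\to\infty$. To approach $B^*$, the number of bits per measurement must therefore tend to zero.

## V. NUMERICAL RESULTS

The table evaluates the asymptotic formulas for $\theta=1/4$ and amplitudes of equal magnitude. Budgets are given as multiples of the support entropy $H$.

| | No noise | SNR 10 dB | SNR 0 dB |
|---|---|---|---|
| Optimal budget (Theorems 1 and 3) | 1 | 1.3 | 4 |
| Lower bound at one bit per measurement (Theorem 3, Corollary 1) | 1 | 1.35 | 6.0 |
| Our scheme with a single stage and $W=m$ | 3 | 3.3 | 6 |

The last row is (4) with $\tau=1$ and $\lambda=2(1+\sqrt\theta)^2\ln N$, as $\eta\to0$. It shows what is gained by decoding in stages and letting the counters wrap around. These values are limits and not simulations. Approaching the first row closely requires a large number of measurements per sensor.

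## VI. CONCLUSIONS

For polynomial sparsity, fixed SNR and a known amplitude law, we have determined the bits and energy that a blind encoder needs for exact support recovery. The results cover bounded amplitudes that stay away from zero, and Gaussian amplitudes at finite SNR. In both cases no blind vector quantizer, and no amount of computation, improves asymptotically on 1-bit quantizers with a high threshold, modular counters and a linear time decoder.

Some questions remain. We have not determined the best budget for efficient decoders at a prescribed value of $M/(K\ln N)$. Noiseless measurements of Gaussian amplitudes are not covered. It would also be useful to know whether the converse persists when each sensor knows its own few rows of the matrix.

## APPENDIX A

*Proof of Lemma 1:* On either link the budget is at most $(1+\eta)n\ln W$. We have $\ln W\le(1-\rho^2+\eta)(1+\eta)t^2/2+O(1)$ and $T(1-\rho^2)=\sigma^2+\tau$. This gives part 1) for large $t$.

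Condition on $\mathbf a$ and the earlier stages. Append to each row its noise variable, so that $\bar{\boldsymbol\phi}_i=(\boldsymbol\phi_i,v_i)$ is standard Gaussian and $y_i=\bar{\boldsymbol\phi}_i\cdot\bar{\mathbf s}$ with $\bar{\mathbf s}=(\mathbf s,\sigma)$. Put
$$\mathbf u_1=\frac{\bar{\mathbf s}}{\|\bar{\mathbf s}\|},\qquad \hat\rho=\mathbf u_1\cdot(\mathbf e,0),\qquad \mathbf u_2=\frac{(\mathbf e,0)-\hat\rho\,\mathbf u_1}{\sqrt{1-\hat\rho^2}} .$$
Here $1-\hat\rho^2\ge\sigma^2/\|\bar{\mathbf s}\|^2$, and $\mathbf u_2=\mathbf 0$ if $\mathbf e=\mathbf 0$. Let $p_i=\bar{\boldsymbol\phi}_i\cdot\mathbf u_1$ and $q_i=\bar{\boldsymbol\phi}_i\cdot\mathbf u_2$.

The index $\hat I$ is a function of the $(p_i,q_i)$ and the channel noise. The component of $\bar{\boldsymbol\phi}_{\hat I}$ orthogonal to $\mathbf u_1,\mathbf u_2$ is therefore standard Gaussian on that subspace. Summing over sensors gives (5), with
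$$\alpha'=\frac{\sqrt T\,\bar q}{t\sqrt{1-\hat\rho^2}},\qquad 1+\alpha=\frac{\sqrt T\,\bar p/t-\hat\rho\,\alpha'}{\|\bar{\mathbf s}\|},$$
where $\bar p$ and $\bar q$ are the averages of $p_{\hat I}$ and $q_{\hat I}$ over the sensors. This proves part 2).

For part 3), a quantizer outputs 1 exactly when $p_i\ge t'$, where $t'=t\sqrt T/\|\bar{\mathbf s}\|\to t$. Let $\mathcal E$ be the event that a given sensor sees no 1, that its residue is misread, or that $\hat I\ne I$. We claim that $\limsup_N\Pr(\mathcal E)\to0$ as $t\to\infty$.

- The probability of seeing no 1 is at most $e^{-mQ(t')}$, and $mQ(t)\to\infty$.
- A pulse has amplitude $\sigma_w\sqrt{2(1+\eta)\ln W}$. The largest noise in $W$ slots is $\sigma_w(\sqrt{2\ln W}+O_P(1))$, and $W\ge m^\eta\to\infty$. So the misreading probability vanishes.
- If $\rho^2\le\eta$, the residue determines the index. Otherwise, the hypothesis on $\hat{\mathbf a}$ gives $\hat\rho\ge\rho-o(1)$. Given that a 1 occurs, $p_I\ge t'$ and $q_I$ is standard Gaussian. Thus $\boldsymbol\phi_I\cdot\mathbf e\ge\rho t-\sqrt t$ with probability tending to one as $t\to\infty$.

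In the last case, given the position of the first 1, every other row is either unconditioned or conditioned on an event of probability at least $1/2$. At most $m/W\le m^{\rho^2-\eta}$ of them share the residue. Since $(\rho^2-\eta)(1+\eta)\le\rho^2-\eta^2$, the probability that one of them reaches $\rho t-\sqrt t$ is at most
$$2m^{\rho^2-\eta}\,Q(\rho t-\sqrt t)\le4\exp\big(-\eta^2t^2/2+t^{3/2}\big).$$
This tends to zero as $t\to\infty$, proving the claim.

Given that a 1 occurs, $p_I$ has mean $t'+O(1/t)$. Also $\mathbb Eq_I=0$, and $\mathbb E\max_i(p_i^2+q_i^2)=O(t^2)$. The Cauchy–Schwarz inequality on $\mathcal E$ now gives
$$|\mathbb Ep_{\hat I}-t'|+|\mathbb Eq_{\hat I}|=O\big(1/t+t\sqrt{\Pr(\mathcal E)}\big).$$
The sensors are conditionally independent and $n\to\infty$. By Chebyshev's inequality, $\bar p$ and $\bar q$ differ from these means by $o_P(1)$, and part 3) follows. ∎

## APPENDIX B

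*Proof of Theorem 1:* Since $B^*$ is continuous in $\sigma$, a small dither reduces the case $\sigma=0$ to the case $\sigma>0$. Put $D_0=(1+\sqrt\theta)^2/(\beta^2(1-\theta))$, so that
$$B^*=(1+o(1))(1+\sigma^2D_0)K\ln(N/K).$$
We choose a small $\Delta>0$, then a small $\eta$, and then a large $t$.

Use $k_0=\lfloor D_0/\Delta\rfloor+1$ stages, each of strength $\lambda=2\Delta\ln(N/K)$. Stage $k+1$ has residual level $\tau_k$, where $\tau_0=1$ and
$$\tau_k=\min\Big\{1,\ \mathbb E\big[A^2\,1\{|A|<(k\Delta)^{-1/2}+4\eta\}\big]+5\eta^2\Big\}.$$
Let $\bar{\mathbf a}_k$ be the average of the first $k$ outputs. To form the estimate $\hat{\mathbf a}_k$ for stage $k+1$, set to zero the entries of $\bar{\mathbf a}_k$ with magnitude below $(k\Delta)^{-1/2}+2\eta$, and clip the others to $[-\beta',\beta']$.

*The estimates are accurate.* Assume inductively that the hypothesis of Lemma 1, part 3), holds w.h.p. in the first $k$ stages. It holds in the first stage because $\tau_0=1$.

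In a stage with $\mathbf e\ne\mathbf 0$ we have $\tau<1-\eta$. Its estimate therefore has norm at least $\eta\|\mathbf a\|/2$, and $\sqrt K\|\mathbf e\|_\infty\le3\beta'/\eta$ w.h.p. For large $t$, (5) then gives, w.h.p.,
$$\|\bar{\mathbf a}_k-\mathbf a-\mathbf Z_k\|_\infty\le\eta,$$
where $\mathbf Z_k$ is the average of the terms $\mathbf G/\sqrt\lambda$. Conditioning successively on the stages in the moment generating function yields
$$\Pr(|Z_{k,j}|\ge x\mid\mathbf a)\le2e^{-k\lambda x^2/2}=2(K/N)^{k\Delta x^2}. \tag{11}$$

A zero entry of $\mathbf a$ survives the thresholding only if $|Z_{k,j}|\ge(k\Delta)^{-1/2}+\eta$, which has probability $o(K/N)$. A nonzero entry has $|Z_{k,j}|>\eta$ with probability $o(1)$. By Markov's inequality, these exceptional entries number $o_P(K)$. Each has error at most $2\beta'$.

Every other nonzero entry is either estimated within $2\eta$, or is set to zero and has magnitude below $(k\Delta)^{-1/2}+4\eta$. By the law of large numbers, $\|\hat{\mathbf a}_k-\mathbf a\|^2\le\tau_k\|\mathbf a\|^2$ w.h.p. whenever $\tau_k<1$. This completes the induction.

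*The support is recovered.* Output the $K$ largest entries of $\bar{\mathbf a}_{k_0}$ in magnitude. Put $x_0=(k_0\Delta(1-\theta))^{-1/2}$. By (11), the largest noise magnitude is at most $x_0+o_P(1)$ off the support, and at most $\sqrt\theta\,x_0+o_P(1)$ on it. Since $k_0\Delta>D_0$, we have $(1+\sqrt\theta)x_0<\beta$. If $2\eta$ is smaller than the difference, the output equals $\mathcal U$ w.h.p.

*The budget is as stated.* By (4), the total is at most
$$K\ln(N/K)\,\Delta\sum_{k=0}^{k_0-1}(\sigma^2+\tau_k+C_0\eta).$$
As $\eta\to0$, $\tau_k\to\mathbb E[A^2\,1\{k\Delta A^2\le1\}]$, and
$$\Delta\sum_{k\ge0}\mathbb E\big[A^2\,1\{k\Delta A^2\le1\}\big]\le\mathbb E\big[A^2(A^{-2}+\Delta)\big]=1+\Delta .$$
Since $k_0\Delta\le D_0+\Delta$, the total is below $(1+\varepsilon)B^*$ for small $\Delta$ and $\eta$. Finally, $M=O(K\ln N)$, and each row of $\mathbf\Phi$ enters at most one inner product and one sum. ∎

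## APPENDIX C

*Proof of Theorem 2:* Fix $b'<b$. Choose $\eta$ small, and then $t$ so large that $\epsilon(t)\le\eta/10$ in both stages.

The first stage has $\tau=1$ and $\lambda=4\eta^{-4}\ln N$, and costs $O(K\ln N)$. By (5), w.h.p. its output satisfies $|\tilde a_j-a_j|\le\eta|a_j|+\eta^2$ for all $j$. Put $\hat a_j=\tilde a_j1\{|\tilde a_j|\ge\eta\}$.

If $\hat a_j\ne0$, then $|a_j|\ge\eta/2$. Hence $|\hat a_j|\le2|a_j|$ for all $j$. On the support, $|\hat a_j-a_j|\le\eta|a_j|+2\eta$. It follows that, w.h.p.,
$$\|\hat{\mathbf a}-\mathbf a\|^2\le11\eta^2\|\mathbf a\|^2,\qquad \sqrt K|e_j|\le4|a_j|\ \text{ for all }j .$$

The second stage has $\tau=11\eta^2$ and $\lambda=2b'K^2\ln N$. By (4), the total budget is below $B$ for small $\eta$. Output the $K$ largest entries of the second output in magnitude.

Put $x_0=1/(K\sqrt{b'})$. W.h.p., all entries of $\mathbf G/\sqrt\lambda$ have magnitude at most $x_0$. Thus $|\tilde a_j|\le x_0$ off the support, while on the support
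$$|\tilde a_j|\ge(1-0.4\eta)|a_j|-|G_j|/\sqrt\lambda .$$
This exceeds $x_0$ whenever $|a_j|\ge3x_0$. Only $O_P(1)$ nonzero entries are smaller than $3x_0$, and for them $|G_j|/\sqrt\lambda=o_P(x_0)$.

Recovery therefore succeeds, up to an event of vanishing probability, whenever $A_{\min}\ge(1+\eta)x_0$. By (9), this has limiting probability $\exp(-2f(0)(1+\eta)/\sqrt{b'})$. Take $b'$ close to $b$ and $\eta$ small. ∎

## APPENDIX D

*Proof of Lemma 3:* Let $\mathbf h=\mathbf g/\|\mathbf g\|$, or a fixed unit vector if $\mathbf g=\mathbf 0$. In Steps 1 and 2 we condition on the placement. All estimates are uniform over $j\in J$. The index $l$ denotes a column outside the support.

*Step 1: a shifted exchange of columns preserves the likelihood.* We show that, for each $j$ and $l$, w.h.p.
$$\ell\big(\mathbf z+c_j(\boldsymbol\psi_l-\boldsymbol\psi_j)+c_j^2\mathbf g+c_jx\,\mathbf h\big)\ge\ell(\mathbf z)/3\quad\text{for all }x\in[\eta\Lambda,5\Lambda]. \tag{$*$}$$

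Given $(\mathbf r,\mathbf z^j)$, let $\boldsymbol\psi'$ be an independent copy of $\boldsymbol\psi_j$. Put $\mathbf z'=\mathbf z^j+c_j\boldsymbol\psi'$ and $\mathbf g'=\nabla\ln\ell(\mathbf z')$. By (8), $\|\mathbf g'-\mathbf g\|=O_P(\Lambda)$.

The common conditional law of $\boldsymbol\psi_j$ and $\boldsymbol\psi'$ has density proportional to $\ell(\mathbf z^j+c_j\boldsymbol\psi)$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. By Lemma 2, it is within $o_P(1)$ of $\mathcal N(c_j\mathbf g^j,\mathbf I)$ in total variation. The ratio of these two densities is therefore $1+o_P(1)$ at both $\boldsymbol\psi_j$ and $\boldsymbol\psi'$. Consequently,
$$\ln\ell(\mathbf z')-\ln\ell(\mathbf z)=c_j\mathbf g^j\cdot(\boldsymbol\psi'-\boldsymbol\psi_j)+o_P(1)\ge-c_j\|\mathbf g\|\,O_P(1)-o_P(1).$$

Since $\ell$ is a Gaussian convolution, Jensen's inequality gives, for every vector $\mathbf d$,
$$\ln\ell(\mathbf z'+\mathbf d)\ge\ln\ell(\mathbf z')+\mathbf g'\cdot\mathbf d-\|\mathbf d\|^2/(2w).$$
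Take $\mathbf d=c_jx\mathbf h$ and recall that $c\Lambda^2\to0$. Simultaneously for $x\in[\eta\Lambda,5\Lambda]$,
$$\ln\ell(\mathbf z'+c_jx\mathbf h)-\ln\ell(\mathbf z)\ge c_j\|\mathbf g\|\big(x-O_P(1)\big)-o_P(1).$$
The right-hand side is at least $-1$ w.h.p.

Finally, given $(\mathbf r,\mathbf z^j,\boldsymbol\psi_j)$, the vector $\boldsymbol\psi_l+c_j\mathbf g$ has law $\mathcal N(c_j\mathbf g,\mathbf I)$. By Lemma 2 this is within $o_P(1)$ of the conditional law of $\boldsymbol\psi'$ in total variation. We may therefore substitute it for $\boldsymbol\psi'$, which gives $(*)$.

*Step 2: extreme columns supply the shift.* Because the encoder is blind, $\mathbf r$ is independent of $\mathbf\Phi$ given $\mathbf z$. Put $V=\|\mathbf s\|^2+\sigma^2-w$, and set $c_l=0$ outside the support. Given $(\mathbf r,\mathbf z)$, the columns are then jointly Gaussian, with means $c_i\mathbf z/V$ and cross covariances $(\delta_{ii'}-c_ic_{i'}/V)\mathbf I$. Write
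$$\boldsymbol\psi_i=c_i\mathbf z/V+\zeta_i\mathbf h+\boldsymbol\psi_i^\perp,\qquad \boldsymbol\psi_i^\perp\perp\mathbf h .$$
Given $(\mathbf r,\mathbf z)$, the family $(\zeta_i)$ is independent of the family $(\boldsymbol\psi_i^\perp)$.

Let $\mathcal G_{jl}$ be the event that
$$\ell\big(\mathbf z+c_j(\boldsymbol\psi_l^\perp-\boldsymbol\psi_j^\perp-c_j\mathbf z/V)+c_jx\,\mathbf h\big)\ge\ell(\mathbf z)/3\quad\text{for all }x\in[c_j\|\mathbf g\|+2\eta\Lambda,\ 4\Lambda].$$
This event does not involve the $\zeta_i$. It follows from $(*)$ and $|\zeta_l-\zeta_j|\le\eta\Lambda$, so $\Pr(\mathcal G_{jl})\to1$.

Fix an integer $k$ and divide the columns outside the support into $k$ groups of nearly equal size. In one group, choose $l$ to maximize $\zeta_l$, so that $\zeta_l=\sqrt{2\ln N}+o_P(\Lambda)$. Given $(\mathbf r,\mathbf z)$, this choice is independent of the orthogonal parts and of $(\zeta_j)_{j\in J}$. Hence $\Pr(\mathcal G_{jl})\to1$ still holds. By Markov's inequality, the set $J'=\{j\in J:\mathcal G_{jl}\text{ holds}\}$ has at least $|J|/2$ elements w.h.p.

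The set $J'$ is conditionally independent of $(\zeta_j)_{j\in J}$. These variables become independent standard Gaussians after adding $c_j\zeta_0/\sqrt V=o_P(1)$, where $\zeta_0$ is a further independent standard Gaussian. For the $j\in J'$ minimizing $\zeta_j$, we thus have
$$\zeta_l-\zeta_j=\sqrt{2\ln N}+\sqrt{2\ln|J|}+o_P(\Lambda).$$
If $c\|\mathbf g\|$ obeys the bound in the lemma, this value lies w.h.p. in the range of $x$ in $\mathcal G_{jl}$. Then
$$\ell\big(\mathbf z+c_j(\boldsymbol\psi_l-\boldsymbol\psi_j)\big)\ge\ell(\mathbf z)/3 .$$

*Step 3: competitors cause errors.* Given $(\mathbf r,\mathbf\Phi,\mathbf v_0)$, the posterior probability of a placement with signal $\mathbf s'$ is proportional to $\ell(\mathbf\Phi\mathbf s'+\mathbf v_0)$. Define a *competitor* of a placement to be one obtained by moving a single amplitude to an empty position, and having at least one third of its posterior probability. Apply Step 2 to each group. Outside an event of vanishing probability, the bound on $c\|\mathbf g\|$ implies that the true placement has at least $k$ competitors.

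Now fix $(\mathbf r,\mathbf\Phi,\mathbf v_0)$, and hence $\hat{\mathcal U}$. Any placement is a competitor of at most one placement with support $\hat{\mathcal U}$, because the two supports determine the move. The placements that have support $\hat{\mathcal U}$ and at least $k$ competitors therefore have total posterior probability at most $3/k$. The probability in the lemma is thus at most $3/k+o(1)$, and $k$ is arbitrary. ∎

## APPENDIX E

*Proof of Lemma 4:* Given the signal, the matrix and $\mathbf v_0$, the density of $\mathbf r$ with respect to $\nu$ is $\ell(\mathbf z)$. If $\mathbf r$ were instead drawn independently from $\nu$, the decoder would be correct with probability at most $e^{-H}$. Changing measure gives
$$\Pr\big(\hat{\mathcal U}=\mathcal U,\ \ln\ell(\mathbf z)\le H-\ln N\big)\le1/N. \tag{12}$$
In view of (7), it remains to show that
$$\ln p(\mathbf r|\mathbf y)-\ln\ell(\mathbf z)\ge\tfrac12w\|\mathbf g\|^2-o_P(\Lambda^2/c^2). \tag{13}$$

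Take $j\in J$ with $c_j=c$. Given $(\mathbf r,\mathbf z,\boldsymbol\psi_j)$, the vector $\mathbf v_1$ has density $p(\mathbf r|\mathbf z+\mathbf v_1)/\ell(\mathbf z)$ with respect to $\mathcal N(\mathbf 0,w\mathbf I)$, and $\mathbf g^j$ is fixed. Hence
$$\mathbb E\Big[\exp\big(\mathbf g^j\cdot\mathbf v_1-\tfrac12w\|\mathbf g^j\|^2\big)\frac{\ell(\mathbf z)}{p(\mathbf r|\mathbf y)}\Big]\le1 .$$
By Markov's inequality, the left side of (13) is at least $\mathbf g^j\cdot\mathbf v_1-\frac12w\|\mathbf g^j\|^2-O_P(1)$.

Let $\boldsymbol\xi=(w\boldsymbol\psi_j-c\mathbf v_1)/(w+c^2)$. This Gaussian vector has covariance at most $\mathbf I$ and is uncorrelated with $\mathbf z^j$ and $\mathbf y$. It is therefore independent of $(\mathbf r,\mathbf z^j)$, and $\mathbf g^j\cdot\boldsymbol\xi=\|\mathbf g^j\|O_P(1)$. Lemma 2 gives $\mathbf g^j\cdot\boldsymbol\psi_j=c\|\mathbf g^j\|^2+\|\mathbf g^j\|O_P(1)$. Since $c\mathbf v_1=w\boldsymbol\psi_j-(w+c^2)\boldsymbol\xi$,
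$$\mathbf g^j\cdot\mathbf v_1=w\|\mathbf g^j\|^2+O_P(1)\,\|\mathbf g^j\|/c .$$
By (8), $\|\mathbf g^j\|/c=O_P(\Lambda/c^2)$ and $\|\mathbf g^j\|^2-\|\mathbf g\|^2=O_P(\Lambda^2/c)$. Both are $o_P(\Lambda^2/c^2)$, which proves (13). ∎

## REFERENCES

[1] T. Wimalajeewa and P. K. Varshney, "Performance bounds for sparsity pattern recovery with quantized noisy random projections," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 1, 2012.

[2] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inform. Theory*, vol. 55, no. 12, 2009.

[3] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions for sparsity pattern recovery," *IEEE Trans. Inform. Theory*, vol. 55, no. 12, 2009.

[4] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, vol. 46, no. 5, 2018.

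[5] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inform. Theory*, vol. 63, no. 1, 2017.

[6] A. Mazumdar and N. Sangwan, "Exact recovery of sparse binary vectors from generalized linear measurements," arXiv:2502.16008, 2025.

[7] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951, 2024.

[8] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, no. 2, 2022.

[9] V. K. Goyal, A. K. Fletcher, and S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Process. Mag.*, vol. 25, no. 2, 2008.

[10] A. Kipnis, G. Reeves, Y. C. Eldar, and A. J. Goldsmith, "Compressed sensing under optimal quantization," in *Proc. IEEE Int. Symp. Inform. Theory*, 2017.

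[11] A. Kipnis, G. Reeves, and Y. C. Eldar, "Single letter formulas for quantized compressed sensing with Gaussian codebooks," in *Proc. IEEE Int. Symp. Inform. Theory*, 2018.

[12] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243, 2020.

[13] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inform. Theory*, vol. 65, no. 9, 2019.

[14] A. Weiss and A. Lancho, "Extremum-based joint compression and detection for distributed sensing," arXiv:2603.27733, 2026.

[15] T. Koch and A. Lapidoth, "At low SNR, asymmetric quantizers are better," *IEEE Trans. Inform. Theory*, vol. 59, no. 9, 2013.

[16] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, no. 1, 1976.

[17] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inform. Theory*, vol. 36, no. 5, 1990.

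[18] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for R < C," *IEEE Trans. Inform. Theory*, vol. 60, no. 2, 2014.

[19] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inform. Theory*, vol. 44, no. 3, 1998.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[21] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, no. 12, 2019.

[22] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, no. 4, 1975.
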